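\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,hyperref}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
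\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\zero}{\mathbf{0}}
\newcommand{\Sig}{\bm{\Sigma}}\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Om}{\bm{\Omega}}\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mnorm}[1]{\lVert#1\rVert_{\mathrm m}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}\DeclareMathOperator{\chol}{chol}

\title{The stability radius of hierarchical sparse Cholesky filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical Vecchia (HV) filter keeps Cholesky factors sparse over time by approximating the forecast covariance at every step. We determine how persistent the dynamics can be before this approximation can make the error grow exponentially. We consider linear Gaussian models with pointwise observations and a constant innovation covariance, which is also the initial covariance, and we measure the evolution matrices in the norm defined by the HV approximation of this covariance. The Kalman filter has bounded error whenever these norms are at most some $\rho<1$. For every hierarchy, we show that the corresponding worst-case threshold for the HV filter equals $\gamma^{-1/2}$ up to absolute constants, where $\gamma$ is the Schur multiplier norm of the sparsity pattern. For balanced hierarchies of depth $M$, the threshold is of order $M^{-1/4}$, whatever the block sizes. Its infimum over all hierarchies of depth at most $M$ is asymptotic to $cM^{-1/4}$, with an explicit constant $c\approx 0.799$. We also show that the filter can diverge for a highly autocorrelated separable autoregression in four variables whose prior it represents exactly.
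\end{abstract}

\section{Introduction}

Spatio-temporal filtering combines noisy measurements of a field with a model for its evolution. For linear Gaussian models, the Kalman filter is exact, but its cost is cubic in the state dimension $n$. Scalable filters therefore compress the covariance matrix at each time point. As they are meant to run for long periods, it is important to know whether the resulting errors stay bounded.

One family of such methods is based on the approximation of \citet{Vecchia1988}. \citet{JK2022}, building on \citet{JK2021}, showed that hierarchical conditioning sets give a sparsity pattern that survives both inversion of the Cholesky factor and the update step. The accuracy of their hierarchical Vecchia (HV) filter remained roughly constant over time in simulations, but they left formal error bounds open. Recently, \citet{Nag2026} proposed a nearest-neighbor filter and decomposed the Kullback--Leibler error of its update, with HV as a special case. We are not aware of an earlier stability threshold for the HV filter.

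More is known for other approximate filters. Time-uniform bounds were obtained by \citet{Boyen1998} for mixing chains with controlled projection errors, by \citet{Rebeschini2015} for local particle filters, and by \citet{Cheng2026} for square-root ensemble filters with perfect-model dynamics. \citet{Bishop2018} studied projections of the continuous-time Riccati equation. Closest to our positive results, \citet{Majda2016} bounded the error of reduced Kalman filters when inflation compensates for the variance lost in the reduction. Conversely, it is well known that ignoring correlations can cause divergence \citep[e.g.,][]{Julier1997}, and \citet{Kelly2015} proved exponential divergence of ensemble filters for a nonlinear model. These results do not say what a given sparsity pattern can tolerate.

Here, we define the stability radius of a hierarchy as the largest norm of the evolution matrices below which the HV filter always has bounded error. The norm is taken relative to the HV approximation of the innovation covariance, which we assume to be constant and equal to the initial covariance. Observations are pointwise, and their locations and noise levels may change arbitrarily over time. The radius of the exact filter is one.

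This paper makes three contributions. First, we determine the radius of every hierarchy up to absolute constants. It is $\gamma^{-1/2}$, where $\gamma$ is the largest factor by which deleting the entries outside the sparsity pattern can increase the spectral norm of a matrix. The matching counterexamples have white innovations, constant nilpotent dynamics, and one observed variable. Second, we find the asymptotically exact constant for the worst hierarchy of a given depth, using a dimension-free eigenvalue inequality for the HV approximation. Third, we give divergent examples with three and four variables, and we determine the largest possible growth rate of the error when the evolution is a strict Euclidean contraction.

The paper proceeds as follows. Section \ref{sec:setup} reviews the HV filter and defines the radius. Section \ref{sec:spectrum} bounds the spectrum of a single HV approximation. Section \ref{sec:radius} contains the main results, and Section \ref{sec:small} the small examples. We conclude in Section \ref{sec:conclusion}. Appendix \ref{app:schur} collects facts about Schur multipliers, and Appendix \ref{app:proofs} contains all proofs.

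\section{The HV approximation and the HV filter}\label{sec:setup}

Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm, $\circ$ is the entrywise product, and inequalities between symmetric matrices refer to the positive-semidefinite order.

\subsection{Hierarchies}

A \emph{hierarchy} $\cT$ is a rooted forest on the variables $1,\ldots,n$, ordered so that ancestors come first. We write $j\preceq i$ if $j=i$ or $j$ is an ancestor of $i$, and we call $i$ and $j$ \emph{comparable} if $j\preceq i$ or $i\preceq j$. A \emph{block} is a maximal downward path in which every variable except the last has exactly one child. The blocks again form a forest, with roots at level $0$, and the \emph{depth} of $\cT$ is the largest level. The construction of \citet[Sect.~3.1]{JK2022} with levels $0,\ldots,M$ gives a tree of depth at most $M$. Every subset $\cV$ of the variables inherits a hierarchy by restriction of $\preceq$.

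Let $p$ be the density of $\normal_n(\zero,\Sig)$, with $\Sig$ positive definite. Its HV approximation is the Gaussian density $\prod_i p(x_i\,|\,x_j: j\preceq i,\ j\ne i)$. We denote the covariance matrix of this density by $\Pi(\Sig)$, and we write $\Pi_\cV$ for the same map on a subset $\cV$. The map $\Pi$ is continuous. Call a matrix $\bL$ \emph{adapted} if $\bL_{ij}=0$ unless $j\preceq i$. The lower-triangular Cholesky factor $\chol(\Pi(\Sig))$ is adapted \citep[Prop.~1]{JK2022}. We also need the following known properties \citep[cf.][]{Grone1984,Tuncel2023}.

\begin{remark}\label{rem:basic}
Let $\Sig$ be positive definite.
\begin{enumerate}
\item $\Pi(\Sig)$ is the only positive-definite matrix that agrees with $\Sig$ at all comparable pairs and whose inverse vanishes at all other pairs.
\item If $\bL$ is adapted and invertible, then $\Pi(\bL\Sig\bL^\top)=\bL\,\Pi(\Sig)\bL^\top$.
\item If $\Sig$ is block diagonal with respect to any partition of the variables into sets $\cV$, then so is $\Pi(\Sig)$, with blocks $\Pi_\cV(\Sig_{\cV,\cV})$. For the partition of a forest into its trees, this conclusion holds for every $\Sig$.
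\end{enumerate}
\end{remark}

Let $\Gam$ be the symmetric sparsity pattern, with $\Gam_{ij}=1$ for comparable $i,j$ and $\Gam_{ij}=0$ otherwise. Our results are stated in terms of its \emph{Schur multiplier norm},
\[
\gamma=\gamma(\cT)=\max_{\norm{\bX}\le1}\norm{\Gam\circ\bX}\ \ge 1 .
\]

\subsection{The filter and its stability radius}

By a \emph{model} we mean
\begin{equation}\label{eq:model}
\bx_0\sim\normal_n(\zero,\bQ),\qquad \bx_t=\bE_t\bx_{t-1}+\bw_t,\qquad \by_t=\bH_t\bx_t+\bm\nu_t,\qquad t=1,2,\ldots,
\end{equation}
where $\bx_0$, the $\bw_t\sim\normal_n(\zero,\bQ)$ and the $\bm\nu_t\sim\normal(\zero,\bR_t)$ are independent. The coefficients are deterministic and known. The matrix $\bQ$ is positive definite, $\bH_t$ consists of some (possibly no) rows of the identity, and $\bR_t$ is diagonal and positive definite. Put $\Om_t=\bH_t^\top\bR_t^{-1}\bH_t$ and $\hat\bQ=\Pi(\bQ)$.

For Gaussian data, the HV filter \citep[Alg.~4]{JK2022} starts from $\bm\mu_0=\zero$ and $\bA_0=\hat\bQ$ and computes, in factored form,
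\begin{gather*}
\bP_t=\Pi(\bE_t\bA_{t-1}\bE_t^\top+\bQ),\qquad \bA_t=(\bP_t^{-1}+\Om_t)^{-1},\\
\bm\mu_t=\bE_t\bm\mu_{t-1}+\bA_t\bH_t^\top\bR_t^{-1}(\by_t-\bH_t\bE_t\bm\mu_{t-1}).
\end{gather*}
The filter reports the covariance $\bA_t$. Its actual error covariance $\bV_t=\var(\bx_t-\bm\mu_t)$ satisfies
\begin{equation}\label{eq:error}
\bV_t=\bG_t(\bE_t\bV_{t-1}\bE_t^\top+\bQ)\bG_t^\top+\bA_t\Om_t\bA_t,\qquad \bG_t=\bA_t\bP_t^{-1},\qquad \bV_0=\bQ.
\end{equation}
The filter is \emph{stable} if $\sup_t\tr\bV_t<\infty$, and it \emph{diverges exponentially} if $\limsup_t(\tr\bV_t)^{1/t}>1$. We write $\bV_t^{\rm KF}$ for the error covariance of the exact Kalman filter.

A model has \emph{persistence at most $\rho$} if
\[
\bE_t\hat\bQ\bE_t^\top\le\rho^2\hat\bQ\qquad\text{for all }t.
\]
For $\bQ=\bI$ this means $\norm{\bE_t}\le\rho$. The separable autoregression $\bE_t=\rho\bI$ has persistence $\rho$ for every $\bQ$. If $\rho<1$, then $\var(\bx_t)$ is bounded, so the Kalman filter is stable, as is the trivial estimate zero. The \emph{stability radius} of $\cT$ is
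\[
\rho^*(\cT)=\sup\{\rho\in[0,1):\text{ the HV filter is stable for all models of persistence at most }\rho\}.
\]

\section{Spectrum of the HV approximation}\label{sec:spectrum}

The HV approximation preserves marginal variances, but it can distort the variances of linear combinations that involve many branches. Our first bound controls this distortion through $\gamma$. Its proof is in the spirit of perturbation bounds for the dense Cholesky factor, which rest on triangular truncation \citep[e.g.,][]{Drmac1994}.

\begin{proposition}\label{prop:schur}
If $\bI\le\Sig\le(1+\frac1{8\gamma})\bI$, then $\frac12\bI\le\Pi(\Sig)\le2\bI$.
\end{proposition}

The second bound depends only on the depth. Let $\phi(x)=x-1-\log x$, which is convex on $(0,\infty)$ with minimum $\phi(1)=0$.

\begin{proposition}\label{prop:depth}
Fix $M\ge0$ and $\delta\in(0,1)$. Consider hierarchies of depth at most $M$ and matrices with $(1-\delta)\bI\le\Sig\le(1+\delta)\bI$.
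\begin{enumerate}
\item Every eigenvalue $x$ of $\Pi(\Sig)$ satisfies $\phi(x)\le-(M+1)\log(1-\delta^2)$.
\item The supremum $u(M,\delta)$ of $\norm{\Pi(\Sig)}$ over all such hierarchies and matrices satisfies
\[
u(M,\delta)\ge1+M\delta^2\qquad\text{and}\qquad\phi(u(M,\delta))\ge M\delta^2-2\delta.
\]
\end{enumerate}
\end{proposition}

Thus, if $M\to\infty$ and $M\delta^2\to s$, then $u(M,\delta)$ tends to the larger solution of $\phi(x)=s$.

\section{The stability radius}\label{sec:radius}

\subsection{Arbitrary hierarchies}

The following is our main result.

\begin{proposition}\label{prop:main}
Every hierarchy satisfies
\[
\frac1{4\sqrt\gamma}\le\rho^*(\cT)\le\frac{2000}{\sqrt\gamma}.
\]
More precisely:
\begin{enumerate}
\item Suppose that the model \eqref{eq:model} has persistence at most $1/(4\sqrt\gamma)$, and let $\kappa\ge1$ satisfy $\kappa^{-1}\hat\bQ\le\bQ\le\kappa\hat\bQ$. Then $\bV_t\le3\kappa\bA_t\le6\kappa^2\bV_t^{\rm KF}$ for all $t\ge1$.
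\item If $2000/\sqrt\gamma\le\rho<1$, then the filter diverges exponentially for a model with $\bQ=\bI$, a constant nilpotent $\bE$ with $\norm\bE\le\rho$, and one fixed variable observed at every time with unit noise variance.
\end{enumerate}
\end{proposition}

If HV represents $\bQ$ exactly, Part 1 says that every linear function of the state is estimated with at most six times the optimal mean square error, for all $n$, $t$ and observation patterns. In Part 2, states that are far enough apart in time are independent, and yet the filter's error grows without bound.

The example in Part 2 has two components. A cascade of unobserved variables repeatedly passes a covariance matrix through $\Pi$, until the filter reports a variance of at least $800\rho^{-4}$ in one direction. The true variance in that direction is at most $1/(1-\rho^2)$. The spurious variance then produces a large gain in a loop of three variables, which overcorrects at every step. The main work is to find such a cascade inside an arbitrary hierarchy with large $\gamma$. We have not optimized the constants, and Part 2 applies only to extremely large $n$.

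The next remark evaluates $\gamma$ by standard arguments. Call a hierarchy \emph{balanced} if all its leaf blocks are at the same level.

\begin{remark}\label{rem:gamma}
The number $\gamma$ depends only on the forest of blocks, not on their sizes.
\begin{enumerate}
\item A balanced hierarchy of depth $M\ge1$ has $\sqrt M/2\le\gamma\le2\sqrt{M+1}+5$. Its radius is therefore of order $M^{-1/4}$.
\item The largest $\gamma$ among hierarchies on $n\ge2$ variables is of order $\log n$. The smallest radius is therefore of order $(\log n)^{-1/2}$.
\end{enumerate}
\end{remark}

In particular, complete binary hierarchies with bounded block sizes have radius of order $(\log n)^{-1/4}$. No fixed positive level of persistence guarantees their stability for all $n$. Enlarging the conditioning sets by adding variables to the blocks changes the radius by at most a constant factor.

\subsection{The sharp constant for a given depth}

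Let $\rho_M^*$ be the infimum of $\rho^*(\cT)$ over all hierarchies of depth at most $M$, and put
\[
\theta^*=4\max_{u\ge1}\frac{\phi(u)}{u^2}\approx0.4073 .
\]
The maximum is attained at the solution $u^*\approx3.513$ of $u-1=2\log u$.

\begin{proposition}\label{prop:sharp}
For all $M\ge1$, we have $\frac12(M+1)^{-1/4}\le\rho_M^*\le M^{-1/4}$. Moreover,
\[
\lim_{M\to\infty}M^{1/4}\rho_M^*=(\theta^*)^{1/4}\approx0.799 .
\]
The upper bounds are witnessed by models of the type in Proposition \ref{prop:main}.2.
\end{proposition}

For example, the largest simulation of \citet{JK2022} uses $M=14$, and $0.25<\rho_{14}^*<0.52$. The upper bound here concerns the worst hierarchy of that depth, and our examples have large branching numbers.

\section{Divergence in small models}\label{sec:small}

The evolution matrices above move information between distant variables. At persistence close to one, divergence needs neither such transport nor many variables.

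\begin{proposition}\label{prop:ar}
Suppose that two incomparable variables have at least two common ancestors. Then there exist a matrix $\bQ=\Pi(\bQ)$ and an observation pattern of period three, with constant noise variance, such that the filter diverges exponentially for $\bE_t=\rho\bI$ whenever $\rho<1$ is sufficiently close to one. In particular, $\rho^*(\cT)<1$.
\end{proposition}

Here $\var(\bx_t)$ is a multiple of $\bQ$, so the prior is represented exactly at every time. The smallest case has $n=4$ and omits one entry of the Cholesky factor. The proposition also covers the low-rank filter in \citet[Sect.~6.1]{JK2022}, for any rank between $2$ and $n-2$.

Finally, persistence cannot be replaced by the Euclidean norm of $\bE_t$.

\begin{proposition}\label{prop:rate}
Let $\cT$ be a tree with $k\ge2$ leaves.
\begin{enumerate}
\item If $\sup_t\norm{\bE_t}<1$, then $\limsup_t(\tr\bV_t)^{1/t}\le k$.
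\item For every $\eta>0$, there is a time-invariant model with $\bE^2=\zero$ and $\norm\bE\le\eta$ for which $\liminf_t(\tr\bV_t)^{1/t}\ge k-\eta$.
\end{enumerate}
\end{proposition}

For a concrete example, take root $1$, leaves $2$ and $3$, and
\[
\bE=\tfrac12(1,0,0)^\top(0,1,1),\qquad\bQ=\bI+(10,12,12)^\top(10,12,12),
\]
and observe $x_{t,1}$ with unit noise variance. By Lemma \ref{lem:loop} below, $\tr\bV_t$ grows at least like $(16/15)^{2t}$.

\section{Conclusions}\label{sec:conclusion}

Preserving sparsity does not by itself make a filter stable. For the models \eqref{eq:model}, we showed that the persistence that the HV filter can tolerate is determined, up to constants, by the Schur multiplier norm of its pattern. For balanced hierarchies, it is governed by the number of levels.

These are worst-case statements, and they are consistent with the good performance reported for advection-diffusion models. A guarantee beyond the stability radius must use more information about the dynamics or the observations, or modify the filter. We have not determined the threshold when $\bE_t$ is restricted to be spatially local, although Proposition \ref{prop:ar} shows that locality alone does not suffice for stability. Nonlinear evolution and non-Gaussian data also remain open.

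\appendix
\section{Facts about Schur multipliers}\label{app:schur}

For a real matrix $\bZ$, let $\mnorm\bZ=\max_{\norm\bX\le1}\norm{\bZ\circ\bX}$, so that $\gamma=\mnorm\Gam$. This is a norm. By a theorem of Grothendieck and Haagerup \citep[see][]{Paulsen2002,Lee2008},
\[
\mnorm\bZ=\min\big\{\textstyle\max_i\norm{\bp_i}\,\max_j\norm{\bq_j}\ :\ \bZ_{ij}=\bp_i^\top\bq_j\text{ for all }i,j\big\}.
\]
We use three consequences.
\begin{enumerate}
\item[(S1)] The norm does not increase on passing to a submatrix. It is unchanged by transposition, by repeating rows or columns, and by adding zero rows or columns.
\item[(S2)] It is at most the largest Euclidean norm of a row. Hence, by (S1), it is at most one for a zero-one matrix whose ones form rectangles with disjoint row sets and disjoint column sets.
\item[(S3)] If the rows are partitioned into groups of multiplier norm at most $h$, and each column is nonzero in at most $r$ groups, then $\mnorm\bZ\le h\sqrt r$. To see this, factor the groups in mutually orthogonal spaces, with row vectors of length at most one.
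\end{enumerate}

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

\begin{proof}[Proof of Remark \ref{rem:basic}]
Integrating out variables from the leaves upward shows that the approximation preserves the joint distribution along each path from a root to a leaf. Each factor of the density involves only one such path, so $\Pi(\Sig)$ has both properties in Part 1. If $\bP$ and $\bP'$ have them, then with $\bD=\bP-\bP'$,
\[
0=\tr\big(\bD(\bP'^{-1}-\bP^{-1})\big)=\tr(\bD\bP'^{-1}\bD\bP^{-1}),
\]
which forces $\bD=\zero$.

For Part 2, note that ancestors of two comparable variables are comparable. Hence the entries of $\bL\Sig\bL^\top$ at comparable pairs depend only on such entries of $\Sig$. Adapted matrices form an algebra, so $\bL^{-1}$ is adapted, and the same observation shows that $\bL^{-\top}\Pi(\Sig)^{-1}\bL^{-1}$ vanishes at incomparable pairs. Part 1 now gives Part 2. Part 3 follows directly from Part 1.
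\end{proof}

If $\cT$ is a tree of positive depth, index its root block by $0$ and the other variables by $1$. Let $\Pi'$ be the HV map on the latter. Parts 2 and 3 give the recursion
\begin{equation}\label{eq:rec}
\Pi(\Sig)=\bL\begin{pmatrix}\Sig_{00}&\zero\\ \zero&\Pi'(\Sig_{11}-\Sig_{10}\Sig_{00}^{-1}\Sig_{01})\end{pmatrix}\bL^\top,\qquad
\bL=\begin{pmatrix}\bI&\zero\\ \Sig_{10}\Sig_{00}^{-1}&\bI\end{pmatrix}.
\end{equation}

Let $\bB$ consist of the rows of $\Gam$ that belong to leaves, and put $\beta=\mnorm\bB$. We list the leaves in depth-first order, so that the columns of $\bB$ are indicators of intervals, any two of which are nested or disjoint. Let $\bC_{ij}=1$ if the block of $j$ is a proper ancestor of the block of $i$, and $\bC_{ij}=0$ otherwise.

\begin{lemma}\label{lem:norms}
We have $\beta\le\gamma\le2\beta+5$ and $\mnorm\bC\le\beta+2\le3\gamma$.
\end{lemma}
\begin{proof}
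Every block $b$ that is not a leaf block has at least two children. Let $\pi(b)$ be the path of blocks that starts at its second child and follows first children to a leaf block. These paths are disjoint. Let $l(b)$ be the leaf at the end of $\pi(b)$. For a leaf block $b$, let $\pi(b)$ be empty and let $l(b)$ be its leaf.

Form the matrix whose $i$th row is the row $l(b)$ of $\bB$, for $i\in b$. It has multiplier norm at most $\beta$. It equals $\bC+\bD_1+\bD_2$, where $\bD_1$ and $\bD_2$ indicate the rectangles $b\times b$ and $b\times\pi(b)$, respectively. By (S2), $\mnorm\bC\le\beta+2$. Finally, $\Gam=\bC+\bC^\top+\bD_1$, and $\bB$ is a submatrix of $\Gam$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:gamma}]
Variables in one block have identical rows and columns in $\Gam$, so the first claim follows from (S1).

For Part 1, after removing repeated columns, each row of $\bB$ has $M+1$ ones. Thus $\beta\le\sqrt{M+1}$. The lower bound uses Haar functions, as is common for tree matrices in discrepancy theory \citep[cf.][]{Kunisky2023}. By (S1), we may assume a complete binary tree with one variable per block. For each node at level $m<M$, take the unit vector on the leaves that equals $\pm2^{-(M-m)/2}$ below its first and second child, respectively. Place this vector in the column of a matrix $\bW$ indexed by the first child, and set the other columns to zero. Then $\norm\bW=1$. The corresponding column of $\bB\circ\bW$ has inner product $2^{-m/2-1}$ with the constant unit vector. Summing squares over the $2^m$ nodes at each level gives $\norm{\bB\circ\bW}^2\ge M/4$.

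For Part 2, each interval of leaves is a disjoint union of $O(\log n)$ dyadic intervals, and each leaf lies in $O(\log n)$ dyadic intervals. This factorization gives $\beta=O(\log n)$. For a path with one leaf attached to each vertex, $\bB$ contains a triangular matrix of ones of size $\lfloor n/2\rfloor$, whose multiplier norm is of order $\log n$ \citep{Kwapien1970}. In both parts, Lemma \ref{lem:norms} and Proposition \ref{prop:main} complete the proof.
\end{proof}

\subsection{Spectral bounds}

\begin{proof}[Proof of Proposition \ref{prop:schur}]
Put $\epsilon=1/(8\gamma)$. Since the Cholesky factor is adapted, we can write $\Pi(\Sig)=(\bI+\bY)\bD(\bI+\bY)^\top$, where $\bY=\bC\circ\bY$ and $\bD$ is block diagonal. The blocks of $\bD$ are the conditional covariances, under $\Sig$, of each block given its ancestors. Hence $\bI\le\bD\le(1+\epsilon)\bI$.

Let $\bU=(\bI+\bY)^{-\top}$, so that $\Pi(\Sig)\bU=(\bI+\bY)\bD$. Column $j$ of $\bU$ is supported on $j$ and its ancestors. If $\bC_{ij}=1$, these are all proper ancestors of $i$. Then $\bU_{ij}=0$, and $(\Pi(\Sig)\bU)_{ij}=(\Sig\bU)_{ij}$ by Remark \ref{rem:basic}.1. Therefore
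\[
\bY\bD=\bC\circ\big((\Sig-(1+\epsilon/2)\bI)\,\bU\big).
\]
If $\norm\bY<1$, then $\norm\bU\le1/(1-\norm\bY)$, and Lemma \ref{lem:norms} gives
\[
\norm\bY(1-\norm\bY)\le3\gamma\epsilon/2=3/16.
\]
Thus $\norm\bY\notin(1/4,3/4)$. This applies along the whole segment from $\bI$ to $\Sig$, on which $\bY$ is continuous and starts at zero. Hence $\norm\bY\le1/4$, and $\frac9{16}\bI\le\Pi(\Sig)\le\frac{25}{16}\cdot\frac98\,\bI\le2\bI$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:depth}]
\emph{Part 1.} Put $\Delta=-\log(1-\delta^2)$. For $|a-1|\le\delta$, let $b(a)=\delta^2-(a-1)^2\ge0$. Direct calculation gives
\begin{equation}\label{eq:scalar}
\phi(a)+b(a)/a=\Delta-\phi\big((1-\delta^2)/a\big)\le\Delta.
\end{equation}
Principal submatrices and Schur complements of $\Sig$ have their spectra in $[1-\delta,1+\delta]$. By Remark \ref{rem:basic}.3, it suffices to treat trees. If the depth is zero, then $\Pi(\Sig)=\Sig$ and \eqref{eq:scalar} applies.

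Otherwise, let $s_-<1<s_+$ solve $\phi(s)=M\Delta$. By induction on $M$ and \eqref{eq:rec}, we have $\bK_{s_-}\le\Pi(\Sig)\le\bK_{s_+}$, where $\bK_s=\bL\diag(\Sig_{00},s\bI)\bL^\top$. Sublevel sets of $\phi$ are intervals, so it is enough to prove that $\phi(x)\le\phi(s)+\Delta$ for each eigenvalue $x\ne s$ of $\bK_s$.

Let $(\bp,\bq)$ be a corresponding eigenvector, and put $\bz=\bp+\Sig_{00}^{-1}\Sig_{01}\bq$. The eigenvalue equations are $\Sig_{00}\bz=x\bp$ and $\Sig_{10}\bz=(x-s)\bq$. Hence $\bz\ne\zero$, and we scale so that $\norm\bz=1$. Then
\[
a:=\bz^\top\Sig_{00}\bz=\frac{\norm{\Sig_{00}\bz}^2}{x}+\frac{\norm{\Sig_{10}\bz}^2}{x-s}.
\]
Write $\norm{\Sig_{00}\bz}^2=a^2+r$ with $r\ge0$. Applying $\Sig-\bI$ to $(\bz,\zero)$ shows that $r+\norm{\Sig_{10}\bz}^2\le b(a)$. Consequently,
\[
\frac{a(x-a)(x-s)}x=\frac{x-s}x\,r+\norm{\Sig_{10}\bz}^2\le b(a).
\]
Now $\phi(x)+\phi(as/x)=\phi(s)+\phi(a)+(x-a)(x-s)/x$. As $\phi\ge0$, the claim follows from \eqref{eq:scalar}.

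\emph{Part 2.} Let $u_0=1$, and let $u_{m+1}>u_m$ be the larger root of $(x-1)(x-u_m)=\delta^2x$. We show by induction that $u(m,\delta)\ge u_m$, which is clear for $m=0$.

Take a hierarchy of depth at most $m$ and a matrix $\Sig=\bI+\bY$ with $\norm\bY\le\delta$. Let $\bz$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $\Pi(\Sig)$. Attach $J$ copies of the hierarchy to a new root. With $\bff=J^{-1/2}(1,\ldots,1)^\top\in\mathbb R^J$, define
\[
\Sig'=\begin{pmatrix}1&\delta(\bff\otimes\bz)^\top\\ \delta\,\bff\otimes\bz&\bI+(\bI-\bff\bff^\top)\otimes\bY\end{pmatrix}.
\]
The two parts of $\Sig'-\bI$ act on orthogonal subspaces, so $\norm{\Sig'-\bI}\le\delta$. Given the root, each copy has conditional covariance $\Sig-(\bY+\delta^2\bz\bz^\top)/J$, which tends to $\Sig$ as $J\to\infty$. By \eqref{eq:rec}, the compression of $\Pi(\Sig')$ to the span of the root coordinate and $\bff\otimes\bz$ tends to
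\[
\begin{pmatrix}1&\delta\\ \delta&\delta^2+\lambda\end{pmatrix}.
\]
The eigenvalues of this matrix solve $(x-1)(x-\lambda)=\delta^2x$, and the larger one is continuous and increasing in $\lambda$. This completes the induction.

The increments $d_m=u_{m+1}-u_m$ satisfy $\phi'(u_{m+1})d_m=\delta^2$. Since $\phi'$ increases from $0$ to $1$ on $[1,\infty)$, we have $\delta^2\le d_m\le d_0$. In particular, $u_M\ge1+M\delta^2$. Also $d_0^2=\delta^2(1+d_0)$, so $d_0\le2\delta$. Hence
\[
M\delta^2\le\sum_{m<M}\phi'(u_m)d_m+2\delta\sum_{m<M}\big(\phi'(u_{m+1})-\phi'(u_m)\big)\le\phi(u_M)+2\delta.\qedhere
\]
\end{proof}

\subsection{Criteria for stability and divergence}

We use the usual comparison between actual and reported covariances \citep[e.g.,][Thm.~2.1]{Majda2016}. By \eqref{eq:error}, for any $c\ge1$,
\begin{equation}\label{eq:compare}
\bE_t\bV_{t-1}\bE_t^\top+\bQ\le c\bP_t\quad\Longrightarrow\quad\bV_t\le c\bA_t(\bP_t^{-1}+\Om_t)\bA_t=c\bA_t.
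\end{equation}

\begin{lemma}\label{lem:stable}
Let $\rho^2u<\ell\le1\le u$, and suppose that $\bI\le\Sig\le(1+\rho^2u)\bI$ implies $\ell\bI\le\Pi(\Sig)\le u\bI$. Put $c=1/(\ell-\rho^2u)$. If a model has persistence at most $\rho$ and $\kappa^{-1}\hat\bQ\le\bQ\le\kappa\hat\bQ$, then $\bA_t\le u\hat\bQ$, $\bV_t\le c\kappa\bA_t$ and $\bA_t\le u\kappa\bV_t^{\rm KF}$ for all $t\ge1$. In particular, the filter is stable.
\end{lemma}
\begin{proof}
The first two inequalities hold at time zero. Assume them at time $t-1$. By Remark \ref{rem:basic}.1, $\bP_t=\Pi(\bE_t\bA_{t-1}\bE_t^\top+\hat\bQ)$, and the argument lies between $\hat\bQ$ and $(1+\rho^2u)\hat\bQ$. Remark \ref{rem:basic}.2 with $\bL=\chol(\hat\bQ)$ gives $\ell\hat\bQ\le\bP_t\le u\hat\bQ$. Thus $\bA_t\le u\hat\bQ$, and
\[
\bE_t\bV_{t-1}\bE_t^\top+\bQ\le\kappa(c\rho^2u+1)\hat\bQ=c\kappa\ell\hat\bQ\le c\kappa\bP_t,
\]
so \eqref{eq:compare} closes the induction. The exact forecast covariance is at least $\bQ\ge\bP_t/(u\kappa)$. Hence $\bV_t^{\rm KF}\ge(u\kappa\bP_t^{-1}+\Om_t)^{-1}\ge\bA_t/(u\kappa)$.
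\end{proof}

We next describe the unstable loop. Let $o$ be a common ancestor of $k$ pairwise incomparable variables, which we relabel $1,\ldots,k$. For $b,v>0$, let
\begin{equation}\label{eq:loop}
x_{t,o}=b\sum_{i=1}^kx_{t-1,i}+\zeta_t+w_{t,o},\qquad x_{t,i}=v\zeta_t+w_{t,i},\qquad y_t=x_{t,o}+\nu_t,
\end{equation}
with no other observations. The noise terms are independent standard normal, and they are independent of the initial state and of the centered input sequence $(\zeta_t)$.

\begin{lemma}\label{lem:loop}
Suppose that the filter's covariance matrices do not link the loop to other variables. Suppose also that, under the filter's distribution at time $t-1$, the input $\zeta_t$ has mean zero and variance $q_t$ and is independent of the loop variables. If $g=kbv<\sqrt k$ and $q_t=q$ for large $t$, then
\[
\liminf_{t\to\infty}(\tr\bV_t)^{1/t}\ge\Big(\frac{gq}{q+\bar z+2}\Big)^2,\qquad\text{where}\quad\bar z=\frac{g^2+kb^2+1}{1-g^2/k}.
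\]
For $k=2$, $g=6/5$, $b\le1/2$ and $q=100$, the bound is at least $(16/15)^2$.
\end{lemma}
\begin{proof}
Let $z_t$ be the variance of $b\sum_ix_i$ under $\bA_{t-1}$. Before approximation, the forecast variances of $x_o$ and $x_i$ are $1+z_t+q_t$ and $1+v^2q_t$, and their covariance is $vq_t$. Under $\bP_t$, the $x_i$ are conditionally independent given $x_o$. Their regression coefficients and residual variances are
\[
\frac{vq_t}{1+z_t+q_t}\le v\qquad\text{and}\qquad1+\frac{v^2q_t(1+z_t)}{1+z_t+q_t}\le1+v^2(1+z_t).
\]
The update leaves these unchanged and reduces the variance of $x_o$ below one. Thus $z_{t+1}\le g^2+kb^2+(g^2/k)(1+z_t)$. It follows that $z_t\le\bar z$ and $q_t=q$ from some time $t_0\ge1$ on.

The gain for each $x_i$ is $vq_t/(q_t+z_t+2)$. Hence the actual error $\sigma_t=\sum_{i=1}^k(x_{t,i}-\mu_{t,i})$ satisfies
\[
\sigma_t=-\frac{gq_t}{q_t+z_t+2}\,\sigma_{t-1}+\sum_{i=1}^kw_{t,i}+(\text{a linear combination of }\zeta_t,w_{t,o},\nu_t).
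\]
The contribution of the independent variable $w_{t_0,1}$ alone gives $\var(\sigma_t)\ge(gq/(q+\bar z+2))^{2(t-t_0)}$. Since $\var(\sigma_t)\le k\tr\bV_t$, the bound follows. In the numerical case, $\bar z\le10.5$.
\end{proof}

Fix $\rho\in(0,1)$. We say that a set $\cV$ of variables \emph{amplifies $a$ to $a'$} if there is a matrix $\bX_\cV$ with $\zero\le\bX_\cV\le\rho^2a\bI$ and $\norm{\Pi_\cV(\bI+\bX_\cV)}\ge a'$.

\begin{lemma}\label{lem:cascade}
Let $a_0=1,a_1,\ldots,a_p$ be positive, with $a_p\ge800\rho^{-4}$. Suppose that $\cT$ contains pairwise disjoint nonempty sets of variables, divided into families $\cF_0,\ldots,\cF_p$ with $|\cF_p|=1$, such that for $j=1,\ldots,p$:
\begin{enumerate}
\item each member of $\cF_j$ amplifies $a_{j-1}$ to $a_j$;
\item $|\cF_{j-1}|$ is at least the total number of variables in the members of $\cF_j$.
\end{enumerate}
Suppose also that three further variables consist of an incomparable pair and a common ancestor. Then there is an exponentially divergent model as described in Proposition \ref{prop:main}.2.
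\end{lemma}
\begin{proof}
Set $\bQ=\bI$, and put $\bX_\cV=\zero$ for $\cV\in\cF_0$. For $\cV\in\cF_j$, let $\alpha_\cV\ge a_j$ be the largest eigenvalue of $\Pi_\cV(\bI+\bX_\cV)$, with unit eigenvector $\bm\xi_\cV$. Call $\alpha_\cV^{-1/2}\bm\xi_\cV^\top\bx_{t,\cV}$ the output of $\cV$ at time $t$.

To each $\cV\in\cF_j$ with $j\ge1$, assign $|\cV|$ members of $\cF_{j-1}$, using no member twice. Let $\mathbf s_{t,\cV}$ be the vector of their outputs, and set
\[
\bx_{t,\cV}=\bX_\cV^{1/2}\mathbf s_{t-1,\cV}+\bw_{t,\cV}.
\]
On the three further variables, use \eqref{eq:loop} with $k=2$, $b=\rho/2$ and $v=6/(5\rho)$. Let $\zeta_t$ be ten times the output of the member of $\cF_p$ at time $t-1$. All other rows of $\bE$ are zero. No variable feeds back into itself, so $\bE$ is nilpotent.

Partition the variables into groups: the sets $\cV$, the loop, and the rest. The rows of $\bE$ belonging to different groups read disjoint collections of groups, so $\norm\bE$ is the largest norm of these sets of rows. For $\cV\in\cF_j$ with $j\ge1$, the squared norm is at most $\norm{\bX_\cV}/a_{j-1}\le\rho^2$. For the loop, it is at most
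\[
2b^2+100(1+2v^2)/a_p\le\rho^2/2+400/(\rho^2a_p)\le\rho^2.
\]

The same disjointness and Remark \ref{rem:basic}.3 show by induction that $\bP_t$ and $\bA_t$ are block diagonal with respect to the groups. Hence the filter's mean is zero outside the loop. By induction on $j$, the block of $\bA_t$ on $\cV\in\cF_j$ equals $\Pi_\cV(\bI+\bX_\cV)$ for $t\ge j$, because the filter assigns covariance $\bI$ to $\mathbf s_{t-1,\cV}$. Thus $q_t=100$ for $t>p$, and Lemma \ref{lem:loop} applies.
\end{proof}

\subsection{The stability radius}

For a set $\cZ$ of leaves, put $\beta(\cZ)=\mnorm{\bB_{\cZ,:}}$. A \emph{$g$-set} is the union of a set $\cZ$ of leaves and a set $\cW$ of non-leaves with $\mnorm{\bB_{\cZ,\cW}}\ge g$.

\begin{lemma}\label{lem:amplify}
If $0<\epsilon\le\min(1,\rho^2a)$, then every $g$-set amplifies $a$ to $g^2\epsilon^2/6$.
\end{lemma}
\begin{proof}
Choose $\bW$ with $\norm\bW\le1$ such that $\bY=\bB_{\cZ,\cW}\circ\bW$ has norm at least $g$. On $\cV=\cW\cup\cZ$, put
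\[
\bX=\frac\epsilon2\begin{pmatrix}\bI&\bW^\top\\ \bW&\bI\end{pmatrix},
\]
so that $\zero\le\bX\le\epsilon\bI$. All conditioning sets lie in $\cW$. Under $\Pi_\cV(\bI+\bX)$, the variables in $\cW$ are therefore independent with variance $1+\epsilon/2$, and $\bx_\cZ$ has conditional mean $\epsilon\bY\bx_\cW/(2+\epsilon)$. Thus $\var(\bx_\cZ)\ge\epsilon^2\bY\bY^\top/(4+2\epsilon)$.
\end{proof}

The next lemma extracts many disjoint $g$-sets at an additive cost in multiplier norm.

\begin{lemma}\label{lem:thin}
Let $g\ge1$ and $\beta(\cZ)\ge50g$. Then there are a nonempty $\cZ'\subset\cZ$ with $\beta(\cZ')\ge\beta(\cZ)-50g$ and a family $\cG$ of pairwise disjoint $g$-sets with $10|\cZ'|\le|\cG|\le|\cZ|$, whose members contain at most $3|\cZ|$ variables in total.
\end{lemma}
\begin{proof}
Scan $\cZ$ in depth-first order, and close a segment as soon as its value of $\beta$ reaches $2g+2$. One row adds at most one to this value. We obtain segments $\cZ_1,\ldots,\cZ_s$ with $2g+2\le\beta(\cZ_i)\le5g$, and possibly a remainder with smaller value. By (S3), $50g\le5g\sqrt{s+1}$, so $s\ge20$.

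Each nonzero column of $\bB_{\cZ,:}$ has a first and a last leaf in its support. If neither lies in $\cZ_i$, the column is constant on $\cZ_i$. In $\bB_{\cZ_i,:}$, the constant columns have multiplier norm at most one, and so do the columns indexed by leaves. By the triangle inequality, either the non-leaf columns whose first leaf is in $\cZ_i$, or those whose last leaf is in $\cZ_i$, have multiplier norm at least $g$ on $\cZ_i$.

The same alternative holds for at least $s/2$ segments, and the corresponding sets of columns are disjoint. In each of these sets, keep one column for each distinct restriction to $\cZ_i$. The supports are nested or disjoint, so at most $2|\cZ_i|$ columns remain. These columns and their segments form the family $\cG$.

Now merge consecutive segments into $\lfloor s/20\rfloor$ runs, each consisting of at most $40$ pieces, counting the remainder. By (S3), each run has multiplier norm at most $5g\sqrt{40}\le32g$. Let $\cZ'$ contain one leaf from each run, so that $|\cG|\ge s/2\ge10|\cZ'|$.

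Replace each row of $\bB_{\cZ,:}$ by the row chosen from its run. The resulting matrix $\bB'$ has $\mnorm{\bB'}=\beta(\cZ')$. The difference $\bB_{\cZ,:}-\bB'$ has multiplier norm at most $33g$ on each run. Each of its columns is nonzero in at most two runs, because the columns of $\bB$ indicate intervals. By (S3), $\beta(\cZ)\le\beta(\cZ')+33\sqrt2\,g\le\beta(\cZ')+50g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
For Part 1, apply Proposition \ref{prop:schur} and Lemma \ref{lem:stable} with $\rho^2=1/(16\gamma)$, $u=2$ and $\ell=1/2$. Then $c\le8/3$.

In Part 2 we have $\gamma>4\cdot10^6$, so Lemma \ref{lem:norms} gives $\beta\ge\gamma/4>10^6$ and $\rho^2\ge10^6/\beta$. Fix two incomparable variables and a common ancestor. These exist, since a union of paths has $\gamma=1$. Let $p=\lfloor\log_4\beta\rfloor$ and
\[
g_0=1,\qquad g_j=2^{-j}\beta/200\quad(1\le j<p),\qquad g_p=\beta/200.
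\]
Then all $g_j\ge1$, and $50\sum_jg_j\le50+\beta/2\le\beta$. Starting from the set $\cZ^0$ of all leaves, we can therefore apply Lemma \ref{lem:thin} to $(\cZ^j,g_j)$ for $j=0,\ldots,p$. Each application gives a set $\cZ^{j+1}$ and a family $\cG_j$, with $1\le|\cZ^{j+1}|\le|\cZ^j|/10$.

Let $\cF_j$ consist of the members of $\cG_j$ that avoid the three fixed variables and all members of $\cG_i$ for $i>j$. The number of discarded members is at most
\[
3+3\sum_{i=j+1}^p|\cZ^i|\le7|\cZ^{j+1}|.
\]
Thus $|\cF_j|\ge3|\cZ^{j+1}|$, which gives Condition 2 of Lemma \ref{lem:cascade}. We keep only one member of $\cF_p$.

For $1\le j\le p$, put $\epsilon_j=4^j/\beta\le1$ and $a_j=g_j^2\epsilon_j^2/6$, and let $a_0=1$. Then $\epsilon_1\le\rho^2a_0$. For $1\le j<p$, we have $a_j=4^j/240000$, and hence $\rho^2a_j\ge\epsilon_{j+1}$. Lemma \ref{lem:amplify} now gives Condition 1. Finally, $\epsilon_p>1/4$, so
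\[
\rho^4a_p\ge\frac{10^{12}}{96\cdot200^2}>800,
\]
and Lemma \ref{lem:cascade} proves Part 2. The bounds on $\rho^*(\cT)$ follow, the upper one being trivial if $2000/\sqrt\gamma\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\emph{Lower bounds.} Let $\bI\le\Sig\le(1+\epsilon)\bI$. Apply Proposition \ref{prop:depth}.1 to $\Sig/(1+\epsilon/2)$ with $\delta=\epsilon/(2+\epsilon)$. Every eigenvalue $x$ of $\Pi(\Sig)$ satisfies
\begin{equation}\label{eq:scaled}
\phi\Big(\frac x{1+\epsilon/2}\Big)\le(M+1)\log\Big(1+\frac{\epsilon^2}{4+4\epsilon}\Big)\le\frac{(M+1)\epsilon^2}4.
\end{equation}
For $\rho=\frac12(M+1)^{-1/4}$ and $\epsilon=2\rho^2\le1/2$, the right side is $1/16$. This is less than both $\phi(2/3)$ and $\phi(3/2)$, so $2/3\le x\le15/8$. Lemma \ref{lem:stable} applies with $\ell=2/3$ and $u=2$.

Next, let $\rho^4=\theta/M$ with $0<\theta<\theta^*$, and let $\epsilon=\rho^2u^*$. As $M\to\infty$, we have $\epsilon\to0$, and the right side of \eqref{eq:scaled} tends to $\theta(u^*)^2/4<\phi(u^*)$. For large $M$, Lemma \ref{lem:stable} thus applies with $u=u^*$ and the solution $\ell<1$ of $\phi(\ell)=\phi(u^*)$.

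\emph{Upper bounds.} Suppose that $\rho\in(0,1)$ and $\eta>0$ satisfy
\begin{equation}\label{eq:pump}
\rho^2u(M,\delta)\ge2(1+2\eta)\delta\qquad\text{for all }\delta\in[\rho^2/3,1).
\end{equation}
Given $a\ge1$, put $\epsilon=\rho^2a$ and $\delta=\epsilon/(2+\epsilon)\ge\rho^2/3$. Multiplication by $1+\epsilon/2=\epsilon/(2\delta)$ maps $[1-\delta,1+\delta]$ onto $[1,1+\epsilon]$, and $\epsilon\,u(M,\delta)/(2\delta)\ge(1+2\eta)a$. Hence some hierarchy of depth at most $M$ amplifies $a$ to $(1+\eta)a$.

Set $a_j=(1+\eta)^j$, and choose $p$ with $a_p\ge800\rho^{-4}$. Take one amplifying hierarchy for stage $p$. Working backward, take as many copies for stage $j-1$ as there are variables in stage $j$, using single variables for stage $0$. Add a root with two leaves. Finally, merge all root blocks into a single root block. The resulting tree has depth at most $M$ and induces the original hierarchy on each component. Lemma \ref{lem:cascade} gives $\rho_M^*\le\rho$.

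It remains to check \eqref{eq:pump} using Proposition \ref{prop:depth}.2. Since $u(M,\delta)\ge1+M\delta^2\ge2\sqrt M\,\delta$, it holds for some $\eta$ whenever $M^{-1/4}<\rho<1$. Now let $\rho^4=\theta/M$ with $\theta>\theta^*$. For $\delta\ge\rho^2/3$, the definition of $\theta^*$ gives
\[
\frac{\rho^4u(M,\delta)^2}{4\delta^2}\ge\frac{\rho^4\phi(u(M,\delta))}{\theta^*\delta^2}\ge\frac\theta{\theta^*}\Big(1-\frac2{M\delta}\Big)\ge\frac\theta{\theta^*}\Big(1-\frac6{\sqrt{\theta M}}\Big).
\]
This exceeds one for large $M$, so \eqref{eq:pump} holds again.
\end{proof}

\subsection{The small examples}

\begin{proof}[Proof of Proposition \ref{prop:ar}]
By Remark \ref{rem:basic}.3, we may make all other variables independent and unobserved. So let $n=4$, with root block $\{1,2\}$ and leaves $3,4$. Let $\be_j$ denote the coordinate vectors. Define positive numbers by $(f_1^2,f_2^2)=(16/5,7/8)$ and $(h_1^2,h_2^2)=(14/5,5/8)$. They satisfy
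\begin{equation}\label{eq:weights}
\frac{f_i^2}{2+h_i^2}=\frac{h_i^2}{1+f_i^2}=p_i,\qquad(p_1,p_2)=(2/3,1/3).
\end{equation}
Put $z_i=x_{2+i}-f_ix_1-h_ix_2$, and let $\bQ$ be the covariance of $\bx$ when $(x_1,x_2,z_1,z_2)$ has covariance $\diag(q,q,1,1)$. This change of coordinates is adapted, so $\Pi(\bQ)=\bQ$. Observe nothing at times $t\equiv1$, all variables except $x_1$ at times $t\equiv2$, and all except $x_2$ at times $t\equiv0\pmod3$. The noise variance is $\tau^2$.

\emph{The limiting recursion.} By Remark \ref{rem:basic}.1,
\[
\bP_{3m+2}=\Pi\big(\rho^4\bA_{3m}+(1+\rho^2)\bQ\big),\qquad\bP_{3m+3}=\Pi(\rho^2\bA_{3m+2}+\bQ).
\]
Let $(1/q,\tau,\rho)\to(0,0,1)$. The following limits are uniform over bounded sets of positive-semidefinite input matrices $\bA$. In the coordinates $(x_1,x_2,z_1,z_2)$, the inverse of the root block in \eqref{eq:rec} tends to zero, while the other blocks stay bounded. Hence the forecast precision tends to the matrix $\Lam$ of the quadratic form
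\[
\sum_{i=1}^2\frac{z_i^2}{s+\var_{\bA}(z_i)},
\]
with $s=2$ for the first update and $s=1$ for the second. If $x_j$ is the unobserved variable, then $\Lam_{jj}>0$. By block inversion, the updated covariance tends to $\be_j\be_j^\top/\Lam_{jj}$, and $\bG$ tends to $\be_j\be_j^\top\Lam/\Lam_{jj}$.

Thus the map $\bA_{3m}\mapsto\bA_{3m+3}$ converges to a continuous map $\Phi$ whose values are positive multiples of $\bA^*=\be_2\be_2^\top$. The two limiting updates send $\sigma\bA^*$ to $\sigma'\be_1\be_1^\top$ and then to $\sigma''\bA^*$, where
\[
\frac1{\sigma'}=\sum_i\frac{f_i^2}{2+\sigma h_i^2},\qquad\frac1{\sigma''}=\sum_i\frac{h_i^2}{1+\sigma'f_i^2}.
\]
Each of these scalar maps is increasing, has a strictly decreasing ratio of output to input, and fixes $1$ by \eqref{eq:weights}. The same is true of their composition. Its iterates therefore converge to $1$, and it maps $[1-\eta,1+\eta]$ into its interior for every $\eta\in(0,1)$.

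\emph{Growth of the error.} Over one period, the previous error is multiplied by $\rho^3\bG_{3m+3}\bG_{3m+2}$. At $\bA_{3m}=\bA^*$, the limit of this matrix has rank one, with nonzero eigenvalue
\[
\lambda=\Big(\sum_i\frac{f_ih_i}{1+f_i^2}\Big)\Big(\sum_i\frac{f_ih_i}{2+h_i^2}\Big)=\Big(\sum_ip_i\frac{f_i}{h_i}\Big)\Big(\sum_ip_i\frac{h_i}{f_i}\Big).
\]
Since $f_1/h_1\ne f_2/h_2$, the Cauchy--Schwarz inequality gives $\lambda>1$. In a suitable basis, the limiting matrix is $\diag(\lambda,0,0,0)$. Every sufficiently close matrix preserves the cone in which the first coordinate has the largest absolute value, and it expands that coordinate by at least $(1+\lambda)/2$ on this cone. Products of such matrices grow exponentially.

\emph{Finite parameters.} Consider the compact set of positive-semidefinite $\bA$ with $|\bA_{22}-1|\le\eta$ and $\norm{\bA-\bA_{22}\bA^*}\le\eta'$. Choose $\eta$ small, and then $\eta'\le\eta$ so small that $\Phi$ maps this set into its relative interior. For parameters near the limit, the set is invariant under the actual period map, and the cone argument applies throughout it.

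Initially, $\bP_2=(1+\rho^2+\rho^4)\bQ$, which is the case $\bA=\zero$, $s=3$ of the limit above. Thus $\bA_3$ tends to a positive multiple of $\bA^*$. For parameters near the limit, $\bA_{3m}$ therefore enters the invariant set after a fixed number of periods. The error covariance at that time is positive definite, so \eqref{eq:error} gives exponential divergence. This holds for all admissible $(1/q,\tau,\rho)$ in a neighborhood of $(0,0,1)$, and we can fix $q$ and $\tau$ accordingly.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
We first show by induction that $\Sig\le k\Pi(\Sig)$ for every hierarchy with $k$ leaves. For a path, $\Pi(\Sig)=\Sig$. For any other tree, \eqref{eq:rec} reduces the claim to the forest below the root block. For a forest whose trees $c$ have $k_c$ leaves, the Cauchy--Schwarz inequality gives
\[
\bz^\top\Sig\bz\le\Big(\sum_c\big(k_c\,\bz_c^\top\Pi_c(\Sig_{cc})\bz_c\big)^{1/2}\Big)^2\le k\,\bz^\top\Pi(\Sig)\bz.
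\]
Now \eqref{eq:compare} yields $\bV_t\le k^{t+1}\bA_t$ by induction on $t$. As $\Pi$ preserves the trace, $\tr\bA_t\le\norm{\bE_t}^2\tr\bA_{t-1}+\tr\bQ$, so $\bA_t$ is bounded. This proves Part 1.

For Part 2, use \eqref{eq:loop} on the root and the $k$ leaves, and let all other variables be independent white noise. Take the $\zeta_t$ to be independent $\normal(0,q)$ variables, included in the innovations. Then $\bE^2=\zero$, and $\norm\bE=b\sqrt k\le\eta$ for small $b$. Choose $v$ so that $g^2$ is just below $k$. Since $\bar z$ does not depend on $q$, Lemma \ref{lem:loop} gives the claim for large $q$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bishop et~al.(2018)]{Bishop2018} Bishop, A.~N., Del~Moral, P., and Pathiraja, S.~D. (2018). Perturbations and projections of Kalman--Bucy semigroups. \emph{Stochastic Processes and their Applications}, 128.
\bibitem[Boyen and Koller(1998)]{Boyen1998} Boyen, X. and Koller, D. (1998). Tractable inference for complex stochastic processes. In \emph{Uncertainty in Artificial Intelligence}.
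\bibitem[Cheng et~al.(2026)]{Cheng2026} Cheng, X., Sanz-Alonso, D., and Waniorek, N. (2026). Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.
\bibitem[Drma\v{c} et~al.(1994)]{Drmac1994} Drma\v{c}, Z., Omladi\v{c}, M., and Veseli\'c, K. (1994). On the perturbation of the Cholesky factorization. \emph{SIAM Journal on Matrix Analysis and Applications}, 15.
\bibitem[Grone et~al.(1984)]{Grone1984} Grone, R., Johnson, C.~R., S\'a, E.~M., and Wolkowicz, H. (1984). Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra and its Applications}, 58.
\bibitem[Julier and Uhlmann(1997)]{Julier1997} Julier, S.~J. and Uhlmann, J.~K. (1997). A non-divergent estimation algorithm in the presence of unknown correlations. In \emph{American Control Conference}.
\bibitem[Jurek and Katzfuss(2021)]{JK2021} Jurek, M. and Katzfuss, M. (2021). Multi-resolution filters for massive spatio-temporal data. \emph{Journal of Computational and Graphical Statistics}, 30.
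\bibitem[Jurek and Katzfuss(2022)]{JK2022} Jurek, M. and Katzfuss, M. (2022). Hierarchical sparse Cholesky decomposition with applications to high-dimensional spatio-temporal filtering. \emph{Statistics and Computing}, 32. arXiv:2006.16901.
\bibitem[Kelly et~al.(2015)]{Kelly2015} Kelly, D., Majda, A.~J., and Tong, X.~T. (2015). Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. \emph{Proceedings of the National Academy of Sciences}, 112.
\bibitem[Kunisky(2023)]{Kunisky2023} Kunisky, D. (2023). The discrepancy of unsatisfiable matrices and a lower bound for the Koml\'os conjecture constant. \emph{SIAM Journal on Discrete Mathematics}, 37.
\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{Kwapien1970} Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34.
\bibitem[Lee et~al.(2008)]{Lee2008} Lee, T., Shraibman, A., and \v{S}palek, R. (2008). A direct product theorem for discrepancy. In \emph{IEEE Conference on Computational Complexity}.
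\bibitem[Majda and Tong(2016)]{Majda2016} Majda, A.~J. and Tong, X.~T. (2016). Rigorous accuracy and robustness analysis for two-scale reduced random Kalman filters in high dimensions. arXiv:1606.09087.
\bibitem[Nag and Katzfuss(2026)]{Nag2026} Nag, P. and Katzfuss, M. (2026). From sparse precision to sparse covariance factors: Nearest-neighbor Vecchia for high-dimensional spatio-temporal filtering. arXiv:2611.36692.
\bibitem[Paulsen(2002)]{Paulsen2002} Paulsen, V. (2002). \emph{Completely Bounded Maps and Operator Algebras}. Cambridge University Press.
\bibitem[Rebeschini and van Handel(2015)]{Rebeschini2015} Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? \emph{Annals of Applied Probability}, 25.
\bibitem[Tun\c{c}el and Vandenberghe(2023)]{Tuncel2023} Tun\c{c}el, L. and Vandenberghe, L. (2023). Linear optimization over homogeneous matrix cones. \emph{Acta Numerica}, 32.
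\bibitem[Vecchia(1988)]{Vecchia1988} Vecchia, A.~V. (1988). Estimation and model identification for continuous spatial processes. \emph{Journal of the Royal Statistical Society, Series B}, 50.
\end{thebibliography}

\end{document}
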